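# An Elementary Proof of the Optimal Rate of Convergence for Estimating Toeplitz Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Ren and Zhou (2013) determined the minimax rate for estimating a Gaussian Toeplitz covariance matrix under the spectral norm, over a class defined by covariance decay and a class defined by smoothness of the spectral density. We give a short, self-contained proof of their theorem, for both classes and the whole range of smoothness, sample size and dimension that it covers. The lower bound perturbs a multiple of the identity by banded cosine matrices whose leading blocks are exactly orthogonal. It needs no circulant experiment, no reduction to spectral density estimation and no Fano's lemma. In the upper bound, Jensen's inequality replaces discretization, union bounds and tail integration. The rate for the inverse matrix follows from the same arguments.

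**Keywords:** Banding, Jensen's inequality, minimax lower bound, spectral norm, tapering, Toeplitz covariance matrix.

**AMS Subject Classification:** Primary 62H12; secondary 62C20, 62M15.

## 1 Introduction

The covariance matrix of a stationary time series is constant along its diagonals, and estimating it is a basic step in prediction and signal processing. When the dimension is large, the sample autocovariances at long lags must be damped. McMurry and Politis (2010) and Xiao and Wu (2012), among others, analyzed banding and tapering for this purpose. The optimal rate under the spectral norm was found by Cai, Ren and Zhou (2013), cited below as CRZ. This paper gives a simpler proof of their result.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, where $n\ge1$ and $\Sigma=(\sigma_{s-t})_{1\le s,t\le p}$ with $\sigma_{-m}=\sigma_m$. An unknown mean is treated in Remark 1. For a continuous, even, $2\pi$-periodic real function $f$, let $\Sigma(f)$ be the $p\times p$ Toeplitz matrix with
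$$\sigma_m=\int_{-\pi}^{\pi}f(x)e^{-imx}\,dx .$$
Fix $\beta,M_0,M>0$ and write $\beta=\gamma+\alpha$, where $\gamma\ge0$ is an integer and $0<\alpha\le1$. The two parameter spaces are
$$\mathcal G_\beta(M)=\{\Sigma\succeq0:\ |\sigma_m|\le M(m+1)^{-\beta-1}\text{ for } m\ge0\}$$
and
$$\mathcal F_\beta(M_0,M)=\{\Sigma(f)\succeq0:\ \|f\|_\infty\le M_0,\ \ \|f^{(\gamma)}(\cdot+h)-f^{(\gamma)}\|_\infty\le M|h|^\alpha\text{ for all }h\}.$$
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The following is Theorem 1 of CRZ, and (1) is their condition (7).

**Theorem 1** *Let $\mathcal H_\beta$ be $\mathcal G_\beta(M)$ or $\mathcal F_\beta(M_0,M)$. There are constants $c,C>0$, depending only on $\beta,M_0,M$, such that whenever $np\ge2$ and*
$$\Big(\frac{np}{\log(np)}\Big)^{\frac1{2\beta+1}}\le\frac p2, \tag{1}$$
*we have*
$$c\Big(\frac{\log(np)}{np}\Big)^{\frac{2\beta}{2\beta+1}}\le\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal H_\beta}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\Big(\frac{\log(np)}{np}\Big)^{\frac{2\beta}{2\beta+1}}.$$

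Our proof rests on two observations. First, banding a matrix at width $q$ leaves its leading $q\times q$ block intact. For cosine matrices at the Fourier frequencies $2\pi j/q$, these blocks are mutually orthogonal, so separation in the spectral norm is immediate. Second, every eigenvalue of $\Sigma(f)$ is an average of $2\pi f$ against a probability density bounded by $p/(2\pi)$. By Jensen's inequality, the norm of a random Toeplitz matrix is then controlled by a calculation at one frequency at a time.

The simplest earlier proof of the upper bound known to us is that of Kabanava and Rauhut (2017). It combines a Hanson–Wright inequality, a sampling inequality for trigonometric polynomials and classical approximation theorems. They quote the lower bound from CRZ, as do Klockmann and Krivobokova (2024) and Huang, Ing and Tsay (2026), who construct data-driven estimators. Romero and Speckbacher (2021) prove both bounds for twice differentiable spectral densities under the supremum norm, following Kabanava and Rauhut for the upper bound and the circulant argument of CRZ for the lower bound. Minimax rates for the spectral density itself go back to Bentkus (1985).

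Toeplitz perturbations of the identity have given lower bounds in related problems; see Butucea and Zgheib (2015) and Eldar, Li, Musco and Musco (2019). Closest in spirit to our construction is the spectral-packing bound of Cheng and Chen (2026) for sparsely sampled data. Their parameter set is a neighborhood of white noise, and their rate is governed by the sampling design rather than by $\beta$. The sources of the standard devices we use are given in Section 5.

Sections 2 and 3 describe the estimator and the least favorable matrices, and state the two halves of Theorem 1. Section 4 treats the inverse, and Section 5 compares the argument with earlier ones. Sections 6 and 7 contain all proofs.

## 2 Methodology and Minimax Upper Bound

Throughout, put
$$N=np,\qquad \kappa=(N/\log N)^{1/(2\beta+1)} .$$
Condition (1) reads $\kappa\le p/2$, and the rate in Theorem 1 is $\kappa^{-2\beta}=\kappa\log N/N$. Since $0<\log N\le\sqrt N$,
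$$1<\kappa\le N/\log N\qquad\text{and}\qquad\log N\le(4\beta+2)\log\kappa. \tag{2}$$

A *taper* is an even function $w:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The indicator of $(-1,1)$ corresponds to banding. Define
$$\tilde\sigma_m=\frac1{n(p-|m|)}\sum_{l=1}^n\sum_{s-t=m}X_{ls}X_{lt},\qquad
\hat\Sigma_k=\Big(w\Big(\frac{s-t}k\Big)\tilde\sigma_{s-t}\Big)_{1\le s,t\le p}.$$
Note that $\mathbb E\tilde\sigma_m=\sigma_m$ for $|m|<p$. The constants $c,C$ may depend on the fixed taper and the parameters of the class, but not on $n$, $p$ or $k$.

**Theorem 2** *Let $\mathcal H_\beta=\mathcal G_\beta(M)$ with any taper, or let $\mathcal H_\beta=\mathcal F_\beta(M_0,M)$ with an infinitely differentiable taper. For every integer $1\le k\le\min\{p/2,\ N/\log N\}$,*
$$\sup_{\mathcal H_\beta}\mathbb E\|\hat\Sigma_k-\Sigma\|^2\le C\,\frac{k\log N}N+Ck^{-2\beta}.$$
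*In particular, under (1) the choice $k=\lfloor\kappa\rfloor$ has risk at most $C\kappa^{-2\beta}$.*

**Remark 1** Suppose that $n\ge2$ and the observations have an unknown mean in $\mathbb R^p$. The centered sample covariance matrix with divisor $n-1$ is distributed as the uncentered one from $n-1$ mean-zero observations. Replacing $n$ by $n-1$ lowers $\kappa$ by a factor between $1$ and $2$, because (1) forces $p\ge3$ and $y/\log y$ increases for $y\ge3$. The upper bound therefore keeps its order. The lower bound already holds with mean zero, so Theorem 1 covers this model too.

## 3 Minimax Lower Bound

Assume (1) and set $q=\lceil2\kappa\rceil$, so that $2\kappa\le q\le\min\{p,3\kappa\}$. Consider the frequencies $\theta_j=2\pi j/q$ for the integers $0\le j\le q/2$. Their number $J$ satisfies $J>q/2\ge\kappa$, and in particular $J\ge2$.

For constants $a>0$ and $0<\tau\le1/(4\beta+4)$, define
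$$B_j=\Big(\cos\big((s-t)\theta_j\big)\,\mathbf 1\{|s-t|<q\}\Big)_{1\le s,t\le p},\qquad
\Sigma_j=a(I+\epsilon B_j),\qquad\epsilon=\tau q^{-\beta-1}. \tag{3}$$
This one family is least favorable for both parameter spaces. Its members are at distance of order $q^{-\beta}$ from one another, yet the data cannot reliably identify which one is true.

**Theorem 3** *Under (1), for $\mathcal H_\beta=\mathcal G_\beta(M)$ or $\mathcal F_\beta(M_0,M)$,*
$$\inf_{\hat\Sigma}\sup_{\mathcal H_\beta}\mathbb E\|\hat\Sigma-\Sigma\|^2\ge c\kappa^{-2\beta}.$$

Theorem 1 is the combination of Theorems 2 and 3.

## 4 Estimation of the Inverse

The same estimator and the same family recover Theorem 7 of CRZ. For $\delta>0$, let $\mathcal R_\beta$ consist of the members of $\mathcal H_\beta$ whose spectral density satisfies $\inf f>\delta/(2\pi)$. Assume $\delta<M$ in the case of $\mathcal G_\beta(M)$ and $\delta<2\pi M_0$ in the case of $\mathcal F_\beta(M_0,M)$, since otherwise $\mathcal R_\beta$ is empty.

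**Corollary 1** *Under (1), with constants that also depend on $\delta$,*
$$c\kappa^{-2\beta}\le\inf_{\hat\Omega}\sup_{\mathcal R_\beta}\mathbb E\|\hat\Omega-\Sigma^{-1}\|^2\le C\kappa^{-2\beta}.$$

## 5 Discussions

The largest saving is in the lower bound. CRZ perturb the spectral density by smooth bumps. To bound divergences, they pass to a circulant model of dimension $2p-1$ and then to a Gaussian scale model. Fano's lemma gives a lower bound for the spectral density, which they transfer to the finite matrix through Fejér and de la Vallée Poussin means (their Lemma 6). A further estimate of Fourier coefficients handles $\mathcal G_\beta(M)$.

The family (3) makes these steps unnecessary. Each $\Sigma_j$ is compared only with $aI$, with which it commutes, so no common eigenbasis is needed. Separation is proved for the matrices themselves, so nothing has to be transferred. Membership in both classes is read from the entries.

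For the variance, CRZ use a large deviation theorem of Bentkus and Rudzkis (1982), a fine grid and a truncation argument. Kabanava and Rauhut (2017) shorten this considerably, and also obtain tail bounds, general masks and non-Gaussian results, which we do not pursue. Even for Gaussian data, their route passes through a sampling inequality, a union bound and the integration of a two-regime tail. Lemma 1 below replaces these three steps. For the bias, a smooth taper lets Taylor's formula replace the theorems of Jackson and de la Vallée Poussin.

The individual devices are classical.

- Apart from the shape of the taper, the estimator and its bias–variance decomposition are those of CRZ. They also obtain the logarithm in the lower bound from about $\kappa$ possible locations of a spectral peak.
- Flat-top tapers and their bias reduction come from Politis and Romano (1995). See McMurry and Politis (2004) for infinitely differentiable ones.
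- The quadratic form in Lemma 2 is the one used by Kabanava and Rauhut. Its moment generating function is bounded in the usual way, as in Laurent and Massart (2000).
- Lemma 1 combines the convexity argument behind the trace inequality of Berezin (1972) with the Laplace transform method for random matrices; see Tropp (2015).
- The last step of the lower bound is the standard $\chi^2$ alternative to Fano's lemma; see Tsybakov (2009, Chapter 2) and Guntuboyina (2011).

Our contribution is the use of the family (3), separated through its leading blocks, and of Lemma 1 to obtain a complete elementary proof of Theorem 1.

## 6 Proofs of Main Theorems

We use three elementary facts.

*Toeplitz forms.* For a unit vector $v\in\mathbb R^p$, the definition of $\Sigma(f)$ gives
$$v^T\Sigma(f)v=2\pi\int_{-\pi}^\pi f\rho_v,\qquad\rho_v(x)=\frac1{2\pi}\Big|\sum_{s=1}^pv_se^{isx}\Big|^2. \tag{4}$$
Here $\rho_v$ is a probability density on $[-\pi,\pi]$, and $\rho_v\le p/(2\pi)$ by the Cauchy–Schwarz inequality. In particular, $\|\Sigma(f)\|\le2\pi\|f\|_\infty$.

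*Banded matrices.* The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence a symmetric $p\times p$ matrix with $|A_{st}|\le b\,\mathbf 1\{|s-t|<k\}$, where $k\geq 1$ is an integer, satisfies
$$\|A\|\le2kb,\qquad\|A\|_F^2\le2kpb^2. \tag{5}$$

*A Gaussian integral.* If $\xi\sim N(0,1)$, then
$$\mathbb Ee^{u\xi^2}=(1-2u)^{-1/2}\qquad(u<1/2). \tag{6}$$
We combine this with $-\log(1-y)\le y+y^2$ for $|y|\le1/2$.

### 6.1 Proof of Theorem 2

Put $D=\hat\Sigma_k-\mathbb E\hat\Sigma_k$. The risk is at most $2\,\mathbb E\|D\|^2+2\|\mathbb E\hat\Sigma_k-\Sigma\|^2$.

*Variance.* We have $D=\Sigma(g/2\pi)$, where
$$g(x)=\sum_{|m|<k}w(m/k)(\tilde\sigma_m-\sigma_m)\cos mx .$$

**Lemma 1** *For every $\eta>0$,*
$$\cosh\Big(\eta\sqrt{\mathbb E\|D\|^2}\Big)\le p\,\sup_x\mathbb E\cosh\big(\eta g(x)\big).$$

**Lemma 2** *If $\|\Sigma\|\le1$ and $|\eta|\le N/(16k)$, then $\mathbb Ee^{\eta g(x)}\le\exp(16\eta^2k/N)$ for every $x$.*

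Suppose first that $\|\Sigma\|\le1$, and take $\eta=\frac1{16}\sqrt{N\log N/k}$. This value is allowed in Lemma 2 because $k\log N\le N$. Since $e^y\le2\cosh y$ and $2p\le N^2$, the two lemmas give
$$\eta\sqrt{\mathbb E\|D\|^2}\le\log(2p)+\tfrac1{16}\log N\le\tfrac{33}{16}\log N .$$
By scaling, for every $\Sigma$,
$$\mathbb E\|D\|^2\le33^2\,\|\Sigma\|^2\,\frac{k\log N}N. \tag{7}$$
Moreover, $\|\Sigma\|\le2\pi M_0$ on $\mathcal F_\beta(M_0,M)$ by (4), and $\|\Sigma\|\le2M(1+1/\beta)$ on $\mathcal G_\beta(M)$ by row sums.

*Bias over $\mathcal G_\beta(M)$.* Again by row sums,
$$\|\mathbb E\hat\Sigma_k-\Sigma\|\le2M\sum_{m>k/2}(m+1)^{-\beta-1}\le\frac{2M}\beta\Big(\frac k2\Big)^{-\beta}.$$

*Bias over $\mathcal F_\beta(M_0,M)$.* Since $w$ is smooth, even and compactly supported, Fourier inversion gives $w(u)=\int_{\mathbb R}K(y)e^{iuy}dy$ with $K$ real, even and rapidly decreasing. As $w=1$ near zero, differentiation at $u=0$ shows that $\int K=1$ and $\int y^rK(y)\,dy=0$ for all integers $r\ge1$. Put
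$$f_k(x)=\int_{\mathbb R}K(y)f(x+y/k)\,dy .$$
Then $\int_{-\pi}^\pi f_k(x)e^{-imx}dx=w(m/k)\sigma_m$, so $\mathbb E\hat\Sigma_k=\Sigma(f_k)$.

By the Hölder condition, $f(x+y/k)$ differs from its Taylor polynomial of degree $\gamma$ at $x$ by at most $M|y/k|^\beta$. That polynomial integrates against $K$ to $f(x)$. Hence
$$\|f_k-f\|_\infty\le Mk^{-\beta}\int_{\mathbb R}|y|^\beta|K(y)|\,dy, \tag{8}$$
and (4) gives $\|\mathbb E\hat\Sigma_k-\Sigma\|\le Ck^{-\beta}$.

This proves the risk bound. By (1) and (2), the choice $k=\lfloor\kappa\rfloor$ is admissible and lies in $[\kappa/2,\kappa]$. Both terms are then at most $C\kappa^{-2\beta}$. ∎

**Remark 2** Although Theorem 1 does not need it, the bound over $\mathcal F_\beta(M_0,M)$ also holds for the trapezoidal taper of CRZ, $\omega(u)=2(1-|u|)_+-(1-2|u|)_+$. Let $V$ multiply the $m$th Fourier coefficient by $\omega(m/k)$. Both triangles are characteristic functions of probability laws, so $V$ has norm at most $3$ under the supremum norm. It also fixes $f_{k/2}$, which contains only frequencies $|m|<k/2$. Thus $\|Vf-f\|_\infty\le4\|f_{k/2}-f\|_\infty\le Ck^{-\beta}$ by (8), which is valid for all real $k>0$. The variance bound (7) holds for every taper.

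### 6.2 Proof of Theorem 3

Let $\mathbb P_j$ and $\mathbb Q$ be the laws of the sample under the covariance matrices $\Sigma_j$ and $aI$, and let $L_j=d\mathbb P_j/d\mathbb Q$.

**Lemma 3** *The matrices (3) have the following properties.*

*(i) $\Sigma_j=\Sigma(\phi_j)$ for a function $\phi_j$ with $|2\pi\phi_j-a|\le2a\tau$, and*
$$\Sigma_j\in\mathcal G_\beta(a+a\tau)\cap\mathcal F_\beta\Big(\frac{a+2a\tau}{2\pi},\,a\tau\Big).$$

*(ii) $\|\Sigma_j-\Sigma_{j'}\|\ge2\Delta$ for $j\ne j'$, where $\Delta=a\tau q^{-\beta}/4$.*

*(iii) $\mathbb E_{\mathbb Q}L_j^2\le\sqrt J$.*

Take $\tau=1/(4\beta+4)$. Take $a=M/2$ for $\mathcal G_\beta(M)$ and $a=\min\{M_0,M\}$ for $\mathcal F_\beta(M_0,M)$. By (i), every $\Sigma_j$ lies in $\mathcal H_\beta$.

Let $\hat\Sigma$ be any estimator. By (ii), the $J$ events $S_j=\{\|\hat\Sigma-\Sigma_j\|<\Delta\}$ are disjoint, so $\mathbb Q(S_j)\le1/J$ for some $j$. For this $j$, the Cauchy–Schwarz inequality and (iii) give
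$$\mathbb P_j(S_j)\le\big(\mathbb Q(S_j)\,\mathbb E_{\mathbb Q}L_j^2\big)^{1/2}\le J^{-1/4}\le2^{-1/4}.$$
The risk at $\Sigma_j$ is therefore at least $(1-2^{-1/4})\Delta^2$. Since $q\le3\kappa$, this is at least $c\kappa^{-2\beta}$. ∎

### 6.3 Proof of Corollary 1

For the upper bound, take $k=\lfloor\kappa\rfloor$ and obtain $\check\Sigma$ from $\hat\Sigma_k$ by raising every eigenvalue below $\delta$ to $\delta$. By (4), $\Sigma\succeq\delta I$, so no eigenvalue moves by more than $\|\hat\Sigma_k-\Sigma\|$. Hence
$$\|\check\Sigma^{-1}-\Sigma^{-1}\|=\|\check\Sigma^{-1}(\Sigma-\check\Sigma)\Sigma^{-1}\|\le2\delta^{-2}\|\hat\Sigma_k-\Sigma\|,$$
and Theorem 2 applies.

For the lower bound, fix $a$ in $(\delta,M)$ or in $(\delta,2\pi M_0)$, according to the class. By Lemma 3(i), all $\Sigma_j$ lie in $\mathcal R_\beta$ when the constant $\tau$ is small enough. Since $\|\Sigma_j\|\le2a$, Lemma 3(ii) gives $\|\Sigma_j^{-1}-\Sigma_{j'}^{-1}\|\ge2\Delta/(2a)^2$. The last paragraph of Section 6.2 now applies to the events $\{\|\hat\Omega-\Sigma_j^{-1}\|<\Delta/(2a)^2\}$. ∎

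## 7 Proofs of Auxiliary Lemmas

### 7.1 Proof of Lemma 1

Fix the sample, and choose a unit eigenvector $v$ of $D$ with $|v^TDv|=\|D\|$. By (4) and Jensen's inequality,
$$\cosh(\eta\|D\|)=\cosh\Big(\int_{-\pi}^\pi\eta g\,\rho_v\Big)\le\int_{-\pi}^\pi\cosh(\eta g)\,\rho_v\le\frac p{2\pi}\int_{-\pi}^\pi\cosh(\eta g).$$
The last expression does not involve $v$, and its expectation is at most $p\sup_x\mathbb E\cosh(\eta g(x))$.

The function $y\mapsto\cosh(\eta\sqrt y)$ is a power series with nonnegative coefficients, so it is convex on $[0,\infty)$. A second use of Jensen's inequality gives $\cosh\big(\eta\sqrt{\mathbb E\|D\|^2}\big)\le\mathbb E\cosh(\eta\|D\|)$. ∎

### 7.2 Proof of Lemma 2

Fix $x$. By the definition of $\tilde\sigma_m$,
$$g(x)=\sum_{l=1}^n\big(\mathbf X_l^TA\mathbf X_l-\mathbb E\,\mathbf X_l^TA\mathbf X_l\big),\qquad
A_{st}=\frac{w((s-t)/k)\cos((s-t)x)}{n(p-|s-t|)} .$$
Since $k\le p/2$, the bounds (5) hold with $b=2/N$. As $\|\Sigma\|\le1$, the eigenvalues $\lambda_1,\dots,\lambda_p$ of $\Sigma^{1/2}A\Sigma^{1/2}$ satisfy
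$$\max_s|\lambda_s|\le\|A\|\le\frac{4k}N,\qquad n\sum_s\lambda_s^2\le n\|A\|_F^2\le\frac{8k}N .$$

By diagonalization, $g(x)$ is distributed as $\sum_{l,s}\lambda_s(\xi_{ls}^2-1)$ with independent standard normal $\xi_{ls}$. By (6), $\mathbb Ee^{u(\xi^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. This applies to each $u=\eta\lambda_s$, so
$$\mathbb Ee^{\eta g(x)}\le\exp\Big(2\eta^2n\sum_s\lambda_s^2\Big)\le\exp(16\eta^2k/N).\qquad\blacksquare$$

### 7.3 Proof of Lemma 3

(i) We have $\Sigma_j=\Sigma(\phi_j)$ with
$$\phi_j=\frac a{2\pi}(1+\psi_j),\qquad\psi_j(x)=\epsilon\sum_{|m|<q}\cos(m\theta_j)\cos mx .$$
Bounding each term gives $\|\psi_j^{(r)}\|_\infty\le2\tau q^{r-\beta}$ for every integer $r\ge0$. The case $r=0$ yields $|2\pi\phi_j-a|\le2a\tau\le a/2$, so $\phi_j>0$ and $\Sigma_j$ is positive definite. The cases $r=\gamma$ and $r=\gamma+1$ yield
$$|\psi_j^{(\gamma)}(x+h)-\psi_j^{(\gamma)}(x)|\le4\tau q^{-\alpha}\min\{1,q|h|\}\le4\tau|h|^\alpha .$$
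This proves membership in the stated class $\mathcal F_\beta$.

The diagonal entry of $\Sigma_j$ is $a(1+\epsilon)\le a+a\tau$. For $1\le m<q$, the entry at lag $m$ has absolute value at most $a\epsilon\le a\tau(m+1)^{-\beta-1}$. Later lags vanish. This proves membership in the stated class $\mathcal G_\beta$.

(ii) The vectors $\mathbf u_r=q^{-1/2}(e^{2\pi irs/q})_{s=1}^q$, indexed by $r$ modulo $q$, form an orthonormal basis of $\mathbb C^q$. Since $q\le p$, the matrix $B_j$ has a leading $q\times q$ block $B_j^\circ$. The indicator in (3) equals $1$ on this block, so
$$B_j^\circ=\frac q2\big(\mathbf u_j\mathbf u_j^*+\mathbf u_{-j}\mathbf u_{-j}^*\big).$$
For distinct integers $j,j'\in[0,q/2]$ we have $j\not\equiv\pm j'\pmod q$, and thus $B_{j'}^\circ\mathbf u_j=0$. Therefore
$$\|B_j-B_{j'}\|\ge\mathbf u_j^*(B_j^\circ-B_{j'}^\circ)\mathbf u_j\ge q/2 .$$
Multiplying by $a\epsilon$ gives (ii).

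(iii) Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\epsilon B_j$. By (5), $|\lambda_s|\le2\tau q^{-\beta}\le1/2$. By (5), (2) and $q,J\ge\kappa$,
$$n\sum_s\lambda_s^2\le2\tau^2Nq^{-2\beta-1}\le2\tau^2\log N\le2\tau^2(4\beta+2)\log J\le\tfrac12\log J .$$

Express each $\mathbf X_l/\sqrt a$ in an orthonormal eigenbasis of $B_j$. The coordinates are independent, with laws $N(0,1+\lambda_s)$ under $\mathbb P_j$ and $N(0,1)$ under $\mathbb Q$. By (6), the squared likelihood ratio of one coordinate has $\mathbb Q$-expectation
$$\frac1{1+\lambda_s}\,\mathbb E\exp\Big(\frac{\lambda_s\xi^2}{1+\lambda_s}\Big)=(1-\lambda_s^2)^{-1/2}\le e^{\lambda_s^2}.$$
Multiplying over all coordinates gives $\mathbb E_{\mathbb Q}L_j^2\le\exp\big(n\sum_s\lambda_s^2\big)\le\sqrt J$. ∎
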